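\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\setcitestyle{square}
\newcommand{\T}{^{\top}}
\newcommand{\eop}{\hfill$\square$}
\title{A short proof of consistency and asymptotic normality for dose-response estimation with an estimated control variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exposure data from a randomized dose trial can sharpen the estimated mean response at each dose. Wang, Zhang and Tiwari achieve this by entering the residual of a dose-exposure model in a working ANCOVA model. Their main result is that the adjusted estimator is consistent and asymptotically normal even if the working model is wrong. We give a short and complete proof. With the true residuals, the adjustment has mean zero at every value of the working parameter. The fit of the working model therefore never has to be expanded, and no rate, Jacobian or limit law is needed for it. Entropy and Donsker arguments are not needed either: their place is taken by one elementary inequality, which is proved here. The proof gives the asymptotic variance, including a term due to estimating the residuals, and this variance agrees with the original simulation. An example shows that continuity of the working model is not enough for normality.
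\end{abstract}

\section{Introduction}
Dose finding trials are usually small, so the observed mean response at each dose is noisy. Drug exposure carries information about the subjects that these means ignore, but it is measured after randomization and cannot serve directly as a covariate. \citet{wang2025} proposed to fit a dose-exposure (DE) model, take its residual as a control variable (CV) in the sense of \citet{imbens2009}, and adjust for the CV by analysis of covariance (ANCOVA) with a working dose-response (DR) model. Their main result, Proposition 1, states that the adjusted estimator is consistent and asymptotically normal whether or not the working model is correct.

Their argument, which they present as an outline, has three stages. It controls the distribution of the estimated CV. It then obtains consistency and asymptotic normality of the fitted working parameter from Lemma 5.10 and Theorem 5.21 of \citet{vdv}. Finally, it applies a central limit theorem (CLT) to each of the three averages in the estimator. Two points need repair. Normality of the separate averages does not imply normality of their sum, and an error of order $n^{-1/2}$ in the residuals does in general change the limit law.

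We give a complete proof that dispenses with most of this work. The adjustment is a weighted sum whose weights add to zero. At the true CV it therefore has mean zero for \emph{every} value of the working parameter. Replacing its terms one at a time shows that its fluctuation in this parameter is dominated by that of a linear function, for which a variance calculation suffices. It is then enough that the fitted parameter converges, however slowly. The only outside results we use are the classical law of large numbers (LLN) and CLT, Slutsky's lemma, and the inequalities of Jensen and Markov.

Section 2 sets out the models and reviews earlier work. Section 3 defines the estimator and states the technical conditions. Section 4 contains the results and the proof, with its two lemmas in the Appendix. Two examples are given in Section 5.

\section{Models and relevant work}
\subsection{Dose, exposure and the control variable}
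Subject $i=1,\dots,n$ has dose $D_i\in\{d_1,\dots,d_K\}$, baseline covariates $X_i$, exposure $C_i$ and response $Y_i$. Write $O_i=(D_i,X_i,C_i,Y_i)$. The DE model is separable and correctly specified:
\begin{equation}
C_i=h(D_i,X_i,\gamma^0)+V_i .
\end{equation}
The response depends in an unspecified way on dose, exposure, covariates and an unobserved $\epsilon_i$, which may be correlated with the CV $V_i$. We keep the numbering of the assumptions in \citet{wang2025}. Their Assumption 2, on monotonicity, is not needed.

\medskip
{\bf Assumption 1:} The pair $(\epsilon,V)$ is independent of $D$.

{\bf Assumption 3:} Given $X$, the variables $V$ and $D$ are independent.
\medskip

The subjects are a random sample, and doses are allocated independently of them, for instance by simple, fixed-size or block randomization. Given the doses, the $O_i$ are then independent, with laws that depend only on $D_i$. Let $S_j$ be the set of the $n_j$ subjects at dose $d_j$, and let $E_j$ denote expectation in that arm. The assumptions are used through two consequences. The target $\mu_k=E\{Y(d_k)\}$ equals $E_kY$, and
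\begin{equation}
(X,V)\ \text{has the same distribution in every arm.}
\label{same}
\end{equation}

We fix $k$ and let $n_k\to\infty$ with $n_j/n\to\pi_j\ge0$ for all $j$. Put $\bar E=\sum_j\pi_jE_j$. The LLN, the CLT and all moment bounds are applied given the doses. Their limits and constants do not depend on the realized allocation, so they also hold unconditionally.

\subsection{Large-sample theory for covariate adjustment}
Robustness of ANCOVA with observed baseline covariates is well understood \citep{zhang2008,lin2013,bartlett2018}. Two general methods can be adapted to an estimated covariate.

The first stacks the estimating equations (EEs) of both stages and linearizes them together \citep[Section 6]{newey1994}. It needs a nonsingular Jacobian for the working model and passes through the root-$n$ behavior of its fit. This is elementary for continuously differentiable EEs. Under the Lipschitz conditions that \citet{wang2025} adopt from Theorem 5.21 of \citet{vdv}, the standard proof of the linearization rests on Donsker theory.

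The second method needs only convergence of the working fit, and controls the remainder by an entropy integral and a chaining inequality. \citet{guo2020} and \citet{bannick2023} develop it for baseline covariates, and their work is the closest to ours.

Our proof needs neither the linearization of the first method nor the entropy theory of the second. Its main tool, Lemma 2, is up to the constant a classical bound for Lipschitz classes \citep[Chapter 19]{vdv}. The replacement argument by which we prove it is that of \citet{maurer2016}, who extended the proof by \citet{meir2003} of the contraction inequality of \citet{ledoux1991}. Lemma 1 is a version of Lemma 4.3 of \citet{newey1994}. The effect of a generated regressor on the variance is familiar from \citet{pagan1984}.

\section{The adjusted estimator and technical conditions}
The estimator of \citet{wang2025} is computed as follows.
\begin{enumerate}
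\item Estimate $\gamma^0$ by $\hat\gamma$ and set $\hat V_i=C_i-h(D_i,X_i,\hat\gamma)$.
\item Fit a working DR model $g(X,\hat V,\beta)$, $\beta\in\mathbb R^p$, in arm $k$, obtaining $\hat\beta$.
\item With $\bar y_k$ the mean response in arm $k$, put
\begin{equation}
\hat\mu_k^m=\bar y_k+\frac1n\sum_{i=1}^n g(X_i,\hat V_i,\hat\beta)-\frac1{n_k}\sum_{i\in S_k}g(X_i,\hat V_i,\hat\beta).
\label{est}
\end{equation}
\end{enumerate}
Write $\theta=(\gamma,\beta)$ and $f(O,\theta)=g(X,C-h(D,X,\gamma),\beta)$. For vectors, $|\cdot|$ is the sum of the absolute values of the coordinates.

We call a function $z(O,\theta)$ \emph{mean continuous} at $\theta_0$ if, in every arm $j$, $z(O,\theta_0)$ is integrable and
\[
|z(O,\theta)-z(O,\theta_0)|\le\omega_r(O)\ \text{ for }|\theta-\theta_0|\le r,
\qquad E_j\omega_r\to0\ \text{ as }r\to0 .
\]
By dominated convergence, it suffices that $z$ be continuous in $\theta$ and locally bounded by an integrable function.

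\citet{wang2025} leave their technical conditions partly implicit. We use the following, with $\theta^*=(\gamma^0,\beta^*)$.

\begin{description}
\item[T1.] $\hat\gamma-\gamma^0=n^{-1}\sum_i\phi(O_i)+o_p(n^{-1/2})$, where $\phi$ has mean zero and finite variance in every arm.

\item[T2.] $\hat\beta$ is a zero of $\Psi_n(\beta)=n_k^{-1}\sum_{i\in S_k}e(O_i,\hat\gamma,\beta)$, where $e$ is mean continuous in arm $k$ at each $(\gamma^0,\beta)$. With $\Psi(\beta)=E_ke(O,\gamma^0,\beta)$, one of the following holds.

(a) $\beta$ is scalar, $\Psi$ changes sign strictly at $\beta^*$, and $\Psi_n$ is monotone, or is continuous with a single zero.

(b) $\hat\beta$ lies in a fixed compact set in which $\beta^*$ is the only zero of $\Psi$.

\item[T3.] $E_k|Y|<\infty$, and $f$ is mean continuous at $\theta^*$.

\item[T4.] $E_kY^2<\infty$ and $E\,g(X,V,\beta^*)^2<\infty$. Near $\theta^*$,
\begin{align}
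|g(X,V,\beta)-g(X,V,\beta')|&\le L(X,V)\,|\beta-\beta'|, \label{lip}\\
f(O,\gamma,\beta)-f(O,\gamma^0,\beta)&=s(O,\theta)\T(\gamma-\gamma^0), \label{slope}
\end{align}
where $EL^2<\infty$ and the slope $s$ is mean continuous at $\theta^*$.
\end{description}

T1 is the influence function assumption of \citet{wang2025}. T2(a) is the identification condition that they take from Lemma 5.10 of \citet{vdv}, and T2(b) allows vector parameters. Their estimating function is $e=G\,(Y-f)$, for a weight function $G$.

They ask that $e$ be Lipschitz in $\beta$ and differentiable in $\gamma$ under the expectation. T4 places these two kinds of smoothness on the working model itself. For a linear or logistic model with an intercept, $Y-f$ is a coordinate of $e$, so \eqref{lip} is already among their conditions. Condition \eqref{slope} holds if $\partial_\gamma f$ is continuous and locally dominated: take for $s$ the average of $\partial_\gamma f$ along the segment from $\gamma^0$ to $\gamma$. Then $s(O,\theta^*)=-\partial_vg\,\partial_\gamma h$. The only smoothness they explicitly require of $g$ itself is continuity. Section 5.2 shows that normality is false under that literal reading, so an addition of this kind cannot be avoided.

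\section{Asymptotic properties}
{\bf Proposition 1:} Suppose that Assumptions 1 and 3 and conditions T1--T3 hold. Whether or not the working model is correct, as $n_k\to\infty$:
\begin{enumerate}
\item $\hat\mu_k^m\to\mu_k$ in probability.
\item If T4 also holds, then $\sqrt{n_k}(\hat\mu_k^m-\mu_k)\to N(0,\sigma_k^2)$ in distribution, with
\begin{equation}
\sigma_k^2=E_k(a+\pi_ku)^2+\pi_k\sum_{j\ne k}\pi_jE_ju^2 .
\label{var}
\end{equation}
Here $\tilde g=g(X,V,\beta^*)-E\,g(X,V,\beta^*)$ and
\[
a=Y-\mu_k-\tilde g,\qquad u=\tilde g+\lambda\T\phi,\qquad
\lambda=\bar Es(O,\theta^*)-E_ks(O,\theta^*).
\]
\end{enumerate}

\noindent{\it Proof.} Put $w_i=1/n-1\{i\in S_k\}/n_k$ and $\hat\theta=(\hat\gamma,\hat\beta)$. Then
\[
\hat\mu_k^m=\bar y_k+\sum_iw_if(O_i,\hat\theta),\qquad
\sum_iw_i=0,\qquad \sum_iw_i^2\le\frac1{n_k}.
\]
We proceed in three steps.
\begin{enumerate}
\item {\it Consistency.} By T1 and T2, $\hat\theta\to\theta^*$ in probability (Appendix A.1). Lemma 1, the LLN at an estimated parameter, gives
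\[
\sum_iw_if(O_i,\hat\theta)\to\bar Eg(X,V,\beta^*)-E_kg(X,V,\beta^*),
\]
which is zero by \eqref{same}. Since $\bar y_k\to\mu_k$, part 1 follows.

\item {\it The working fit drops out.} By \eqref{slope}, with probability tending to one we have the exact identity
\begin{equation}
\hat\mu_k^m=\bar y_k+\sum_iw_i\tilde g_i
+\Big\{\sum_iw_is(O_i,\hat\theta)\Big\}\T(\hat\gamma-\gamma^0)+R(\hat\beta-\beta^*),
\label{id}
\end{equation}
where $R(b)=\sum_iw_i\{g(X_i,V_i,\beta^*+b)-g(X_i,V_i,\beta^*)\}$. For each fixed $b$, we have $ER(b)=0$ by \eqref{same} and $\sum_i w_i=0$. The $i$th term of $R$ has Lipschitz constant $|w_i|L(X_i,V_i)$. For small $r$, Lemma 2 therefore gives
\[
E\sup_{|b|\le r}\sqrt{n_k}\,|R(b)|\le4pr(EL^2)^{1/2}.
\]
By Markov's inequality, for any $\delta>0$,
\[
P\{\sqrt{n_k}\,|R(\hat\beta-\beta^*)|>\delta\}\le P(|\hat\beta-\beta^*|>r)+4pr(EL^2)^{1/2}/\delta .
\]
Letting $n\to\infty$ and then $r\to0$ shows that $\sqrt{n_k}\,R(\hat\beta-\beta^*)\to0$ in probability.

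\item {\it The limit law.} By Lemma 1, the sum in braces in \eqref{id} tends to $\lambda$. Substituting T1 gives
\begin{equation}
\sqrt{n_k}(\hat\mu_k^m-\mu_k)
=\frac1{\sqrt{n_k}}\sum_{i\in S_k}\Big(a_i+\frac{n_k}{n}u_i\Big)
+\sum_{j\ne k}\frac{\sqrt{n_k}}{n}\sum_{i\in S_j}u_i+o_p(1).
\label{lin}
\end{equation}
The $K$ arms are independent, and each contributes a sum of independent, identically distributed (i.i.d.) centered terms. By the CLT, their limits are normal with the variances listed in \eqref{var}. An arm $j\ne k$ with $\pi_j=0$ contributes a term whose variance tends to zero. This proves part 2. \eop
\end{enumerate}

T2 entered only through $\hat\beta\to\beta^*$, and may be replaced by that statement. The proposition thus also covers the ANCOVA I estimator, in which one model is fitted to all arms and evaluated at $d_k$. If $\pi_k>0$, scaling by $\sqrt n$ gives the variance $\sigma_k^2/\pi_k$. With i.i.d.\ doses, T1 needs only $\bar E\phi=0$, because the CLT can then be applied to \eqref{lin} over the whole sample.

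For completeness, we also record the second result of \citet{wang2025}, on the least squares regression of $Y$ on $D$ and $\hat V$, with or without an intercept. Let $\hat\beta_d$ be the coefficient of $D$.

\medskip
{\bf Proposition 2:} Suppose that Assumptions 1 and 3 and T1 hold, and that the $O_i$ are i.i.d.\ with $ED=0$, $EDD\T$ nonsingular, $EV=0$, $0<EV^2<\infty$ and $EY^2<\infty$. Suppose also that $h$ is continuously differentiable in $\gamma$, with a derivative locally bounded by a square integrable function. If $Y=g_d(D)+g_v(V)+\epsilon$, then:
\begin{enumerate}
\item $\hat\beta_d$ converges in probability to the minimizer $\beta_d^*$ of $E\{g_d(D)-b\T D\}^2$. This is the true slope when $g_d$ is linear.
\item $\sqrt n(\hat\beta_d-\beta_d^*)$ has a centered normal limit.
\end{enumerate}
The proof is in Appendix A.3.

\section{Two examples}
\subsection{Comparison with the original simulation}
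In the linear scenario of \citet{wang2025}, doses $1,2,3$ are equally allocated, $C=D+V$ and $Y=D+1.5V+U$, with $V$ and $U$ independent standard normal. They do not specify the fitted DE model. We take $h=\gamma D$ and $g=\beta_0+\beta_1v$, both fitted by least squares. Then $a=U$, $\phi=3DV/14$ and $\lambda=1.5(d_k-2)$, so that \eqref{var} becomes
\[
\sigma_k^2=1+\tfrac34\,\bar E\{1+3(d_k-2)D/14\}^2 .
\]
The unadjusted variance is $13/4$. Table \ref{tab} compares the resulting ratios with their simulated ones. The dependence on dose comes entirely from $\lambda$, and is lost if $\hat V$ is treated as $V$.

\begin{table}[ht]
\centering
\caption{Ratio of adjusted to unadjusted variance. The simulated rows are from Table 1 of \citet{wang2025}, with $n=100$ and $b_1=b_2=0$.\label{tab}}
\begin{tabular}{lccc}
\hline
& Dose 1 & Dose 2 & Dose 3\\
\hline
Formula \eqref{var} & 0.39 & 0.54 & 0.79\\
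Formula \eqref{var} with $\lambda$ set to zero & 0.54 & 0.54 & 0.54\\
Simulated, ANCOVA I & 0.39 & 0.53 & 0.79\\
Simulated, ANCOVA II & 0.37 & 0.50 & 0.77\\
\hline
\end{tabular}
\end{table}

\subsection{Continuity is not enough for normality}
Take doses $d_1=0$ and $d_2=1$ with $m$ subjects each, and let $Y=C=\gamma^0D+V$. Let $V$ be symmetric with $P(|V|\le t)=t^{1/4}$ for $0\le t\le1$. To estimate $\mu_1$, use $g(v,\beta)=\beta+q(v)$ with $q(v)=\operatorname{sign}(v)|v|^{1/2}$, and fit both stages by least squares. All three assumptions of \citet{wang2025} hold, and $g$ is continuous. In arm 1 the estimating function $Y-\beta-q(V)$ is linear in $\beta$ and free of $\gamma$, so their conditions on $e$ hold as well.

Let $T=\hat\gamma-\gamma^0$, which is the mean of $V$ in arm 2. Then
\[
\hat\mu_1^m-\mu_1=\frac1{2m}\sum_{i\in S_2}\{q(V_i-T)-q(V_i)\}+O_p(m^{-1/2}).
\]
All terms of the sum have the same sign, because $q$ is increasing. Put $t=m^{-3/5}$, so that $P(|T|\ge t)\to1$ by the CLT. On this event, each term with $|V_i|\le t$ has size at least $(t/8)^{1/2}$, since $q'\ge(8t)^{-1/2}$ on $[-2t,2t]$. The number of such terms is binomial and equals $mt^{1/4}\{1+o_p(1)\}$. The error is thus of order at least $t^{3/4}=m^{-9/20}$, and $\sqrt m\,|\hat\mu_1^m-\mu_1|\to\infty$ in probability.

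\section{Discussion}
The two fitted models play different roles. A change in $\beta$ alters the adjustment covariate in the same way in every arm, so the contrast stays centered and $\hat\beta$ has no first-order effect. A change in $\gamma$ shifts the residuals by amounts that depend on dose, and $\lambda$ measures the resulting imbalance. Standard errors that treat the residuals as observed covariates omit this effect, and Table \ref{tab} shows that they can err in either direction.

The tools used here are known, and the simplification comes from how little is asked of the working fit. A rate for $\hat\beta$ is never established, so the proof applies without change to convergent fits with singular or nonsmooth EEs. It does rely on a correct DE model and a working parameter of fixed dimension, and it does not address covariate-adaptive allocation.

\begin{thebibliography}{14}
\bibitem[Bannick et~al.(2023)]{bannick2023}
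M.~S. Bannick, J.~Shao, J.~Liu, Y.~Du, Y.~Yi, and T.~Ye.
A general form of covariate adjustment in randomized clinical trials. arXiv:2306.10213, 2023.

\bibitem[Bartlett(2018)]{bartlett2018}
J.~W. Bartlett.
Covariate adjustment and estimation of mean response in randomised trials. \emph{Pharmaceutical Statistics}, 17:648--666, 2018.

\bibitem[Guo and Basse(2020)]{guo2020}
K.~Guo and G.~Basse.
The generalized Oaxaca-Blinder estimator. arXiv:2004.11615, 2020.

\bibitem[Imbens and Newey(2009)]{imbens2009}
G.~W. Imbens and W.~K. Newey.
Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77:1481--1512, 2009.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lin(2013)]{lin2013}
W.~Lin.
Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics}, 7:295--318, 2013.

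\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer.
A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

\bibitem[Meir and Zhang(2003)]{meir2003}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Newey and McFadden(1994)]{newey1994}
W.~K. Newey and D.~McFadden.
Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, chapter 36. Elsevier, 1994.

\bibitem[Pagan(1984)]{pagan1984}
A.~Pagan.
Econometric issues in the analysis of regressions with generated regressors. \emph{International Economic Review}, 25:221--247, 1984.

\bibitem[van~der Vaart(2000)]{vdv}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 2000.

\bibitem[Wald(1949)]{wald1949}
A.~Wald.
Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

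\bibitem[Wang et~al.(2025)]{wang2025}
J.~Wang, Z.~Zhang, and R.~Tiwari.
Robust estimation of causal dose-response relationship using exposure data with dose as an instrumental variable. arXiv:2508.04215, 2025.

\bibitem[Zhang et~al.(2008)]{zhang2008}
M.~Zhang, A.~A. Tsiatis, and M.~Davidian.
Improving efficiency of inferences in randomized clinical trials using auxiliary covariates. \emph{Biometrics}, 64:707--715, 2008.
\end{thebibliography}

\appendix
\section{Appendix: details for Section 4}
\subsection{Averages at an estimated parameter}
{\bf Lemma 1:} Let $z$ be mean continuous at $\theta_0$, and let $\hat\theta\to\theta_0$ in probability. Then the averages of $z(O_i,\hat\theta)$ over arm $k$ and over all subjects converge in probability to $E_kz(O,\theta_0)$ and $\bar Ez(O,\theta_0)$, respectively.

\medskip\noindent{\it Proof.} When $|\hat\theta-\theta_0|\le r$, replacing $\hat\theta$ by $\theta_0$ changes either average by at most the same average of $\omega_r(O_i)$. Apply the LLN to $z(O,\theta_0)$ and to $\omega_r(O)$, and let $r\to0$. \eop

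\medskip
T1 gives $\hat\gamma\to\gamma^0$, and the convergence of $\hat\beta$ now follows by the usual arguments. Under T2(a), Lemma 1 shows that for small $\delta>0$ the values $\Psi_n(\beta^*\pm\delta)$ have opposite signs with probability tending to one. The zero $\hat\beta$ then lies between $\beta^*-\delta$ and $\beta^*+\delta$.

Under T2(b) we follow \citet{wald1949}. For each $b\ne\beta^*$ in the compact set, choose $r$ with $E_k\omega_r<|\Psi(b)|$, where $\omega_r$ is the bound for $e$ at $(\gamma^0,b)$. By the same comparison and the LLN, $\Psi_n$ has no zero within $r/2$ of $b$, with probability tending to one. Finitely many such balls cover the part of the set outside any given open neighborhood of $\beta^*$, so $\hat\beta\to\beta^*$.

For a pooled ANCOVA I equation, use the average over all subjects and $\bar E$ in place of the arm $k$ average and $E_k$.

\subsection{Replacing Lipschitz terms by linear ones}
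{\bf Lemma 2:} Let $(\psi_i,L_i)$, $i=1,\dots,n$, be independent pairs. Suppose that $\psi_i$ is a random function on $\{b\in\mathbb R^p:|b|\le r\}$ with $\psi_i(0)=0$ and $|\psi_i(b)-\psi_i(c)|\le L_i|b-c|$, where $EL_i^2<\infty$. Then
\[
E\sup_b\Big|\sum_i\{\psi_i(b)-E\psi_i(b)\}\Big|\le4pr\Big(\sum_iEL_i^2\Big)^{1/2}.
\]

\noindent{\it Proof.} Fix $i$ and drop the index. Let $(\psi',L')$ be an independent copy of $(\psi,L)$, and put $\Delta=\psi-\psi'$ and $M=L+L'$. Independently, let $\xi$ be $p$ times a uniformly chosen coordinate vector with a random sign, so that $E|\xi\T x|=|x|$ for all $x$. For any fixed continuous function $F$,
\begin{align*}
E\sup_b\{F(b)+\psi(b)-E\psi(b)\}
&\le E\sup_b\{F(b)+\Delta(b)\}\\
&=\tfrac12E\sup_{b,c}\{F(b)+F(c)+\Delta(b)-\Delta(c)\}\\
&\le\tfrac12E\sup_{b,c}\{F(b)+F(c)+M|\xi\T(b-c)|\}\\
&=E\sup_b\{F(b)+M\xi\T b\}.
\end{align*}
The first line is Jensen's inequality over $\psi'$. The second holds because $\Delta$ and $-\Delta$ have the same law. The third uses $\Delta(b)-\Delta(c)\le M|b-c|$ and Jensen's inequality over $\xi$. In the last, the symmetry between $b$ and $c$ removes the absolute value, and $\xi$ and $-\xi$ have the same law.

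Apply this for $i=1,\dots,n$ in turn, conditioning on the other $n-1$ terms and taking $F$ to be their sum. Each $\psi_i(b)-E\psi_i(b)$ is thereby replaced by $M_i\xi_i\T b$. The vectors $M_i\xi_i$ are independent and centered, with Euclidean length $pM_i$. Hence
\[
E\sup_b\sum_i\{\psi_i(b)-E\psi_i(b)\}
\le r\,E\Big\|\sum_iM_i\xi_i\Big\|_2
\le pr\Big(\sum_iEM_i^2\Big)^{1/2},
\]
and $EM_i^2\le4EL_i^2$. The same bound holds for $-\psi_i$. Both suprema are nonnegative, as $b=0$ shows, so adding the two bounds proves the lemma. \eop

\subsection{Proof of Proposition 2}
Let $W=D$, or $W=(1,D\T)\T$ if there is an intercept. Let $\hat\alpha$ and $\hat\beta_v$ be the fitted coefficients of $W$ and $\hat V$, and put $\alpha^*=(EWW\T)^{-1}EWY$. Since $ED=0$ and $Y-g_d(D)$ is independent of $D$, the $D$ block of $\alpha^*$ is $\beta_d^*$.

Write $\hat V_i=V_i-\dot h_i\T(\hat\gamma-\gamma^0)$, where $\dot h_i$ is the average of $\partial_\gamma h(D_i,X_i,\cdot)$ along the segment from $\gamma^0$ to $\hat\gamma$. Then $n^{-1}\sum_i(\hat V_i-V_i)^2\to0$ in probability. Since $EWV=0$, it follows that $\hat\beta_v\to\beta_v^*=EVY/EV^2$. The normal equations for $W$ read
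\[
\Big(\frac1n\sum_iW_iW_i\T\Big)(\hat\alpha-\alpha^*)
=\frac1n\sum_iW_i(Y_i-W_i\T\alpha^*)-\frac{\hat\beta_v}n\sum_iW_i\hat V_i .
\]
By Lemma 1 and T1, the right side equals $o_p(n^{-1/2})$ plus the average of i.i.d.\ copies of the centered, square integrable vector
\[
W(Y-W\T\alpha^*-\beta_v^*V)+\beta_v^*\,E\{W\,\partial_\gamma h(D,X,\gamma^0)\T\}\,\phi .
\]
The CLT and Slutsky's lemma give both claims. \eop

\end{document}
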